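# RFedZO: Query-Optimal Zero-Order Adaptive Federated Learning under History-Dependent Evaluation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zero-order federated learning trains a shared model from loss values alone. The convergence theorem of FAFedZO gives $\tilde O(d^{3/2}\epsilon^{-3})$ evaluations per device, assuming exact values, bounded gradients and bounded heterogeneity. We remove all three assumptions and improve the bound. Every value may be changed by up to $\delta$ by an adversary who sees the whole history of the run. Our algorithm, RFedZO, finds an $\epsilon$-stationary point on $Q$ devices in $O(L\Delta\epsilon^{-2})$ rounds. For small $\epsilon$ and $\delta\le c\epsilon^2/L$, its total number of evaluations is of order
$$\frac{dL\Delta}{\epsilon^2}\Big(\sqrt Q+\frac{\sigma}{\epsilon}+e^{O(\kappa^2)}\Big),\qquad \kappa=\frac{L\delta\sqrt d}{\epsilon^2}.$$
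Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. In high dimension we prove a lower bound of the same form for all randomized algorithms. In every dimension, the largest error compatible with $O(d\epsilon^{-3})$ evaluations is $\Theta\big(\frac{\epsilon^2}{L}\min\{1,\sqrt{\log(1/\epsilon)/d}\}\big)$.

**Keywords:** federated learning; zero-order optimization; variance reduction; inexact evaluations; lower bounds

## 1. Introduction

In federated learning, devices train a common model while their data stay local [2]. When the loss is a black box, the devices must work from function values [3]. Lu, Gao, Zhang and Xu [1] proposed FAFedZO for this setting. It combines two-point gradient estimates, momentum-based variance reduction and a shared adaptive matrix. Their Theorem 1 bounds the average gradient norm by $\tilde O(\sqrt d\,T^{-1/3})$ after $T$ iterations. This amounts to $\tilde O(d^{3/2}\epsilon^{-3})$ evaluations on each device, however many devices take part.

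That theorem assumes exact values, which a black box rarely supplies. Moreover, the error need not be a fixed function of the query. Sensors drift, solvers are warm-started, and a classifier under attack may alter its scores in response to earlier queries.

Errors with memory are especially harmful to variance reduction. FAFedZO uses the recursion $n_t=\hat g_t+(1-\chi)(n_{t-1}-\hat g_{t-1})$, in which both estimates are recomputed at step $t$. Suppose the errors shift $\hat g_t$ by a vector $e$ at each step and leave the recomputed $\hat g_{t-1}$ alone. Their accumulated contribution approaches $e/\chi$, and the fast rate requires a very small $\chi$.

We show that the fast rate can be kept at the largest error level that any algorithm can tolerate. Our estimator ties the smoothing radius to the lifetime of each correction: a correction kept for $2^j$ steps is measured at radius $2^j\mu$. The smoothing biases then cancel exactly, and the effects of the errors form a geometric series. The finest correction is obtained from minimax linear fits in random low-dimensional subspaces.

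**Contributions**

- We prove a convergence theorem for the criterion of [1], without bounded gradients or bounded heterogeneity, and with history-dependent errors (Theorem 1). For $Q\le d$, the leading term is $O(dL\Delta\sigma/(Q\epsilon^3))$ evaluations per device. No sample is evaluated more than four times.
- We show that the exponential cost of the errors multiplies only the $\epsilon^{-2}$ term. We also prove that this cost, $dL\Delta\epsilon^{-2}e^{\Theta(\kappa^2)}$, is necessary in high dimension (Theorem 2).
- We determine, up to a universal constant and in every dimension, the precision needed for $O(d\epsilon^{-3})$ evaluations (Corollary 2).

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The two theorems are proved in the appendices.

## 2. Related Work

**Federated Learning**

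With stochastic gradients, STEM [4] and FAFED [5] use $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ rounds. Patel et al. [6] give upper and lower bounds for this setting, and Cheng et al. [7] show that momentum removes the need for bounded heterogeneity. Federated methods based on function values include FedZO [3], FAFedZO [1] and the recent methods of Dang and Li [8] for nonsmooth losses.

**Zero-order Optimization**

On one machine with exact values, $O(d\epsilon^{-3})$ evaluations suffice [9,10]. We use the smoothing identity of [11] and Shamir's idea of controlling symmetric differences by concentration on the sphere [12]. Corrections on several time scales appear in nested and tree-based variance reduction [13,14]. Telescoping across accuracy levels is the principle of multilevel Monte Carlo [15].

Lower bounds for stationarity rest on chain constructions [16,17]. Xia and Yuan [18] combine a hidden chain with a separate workspace in which a direction must be learned at each stage. They obtain $\Omega(d\epsilon^{-4})$ without sample smoothness and $\Omega(d\epsilon^{-2})$ for exact deterministic values. Our lower bound uses the same division of variables. We include the terms that do not involve $\delta$ to make the characterization complete; our contribution is the dependence on $\delta$.

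**Inexact Evaluations**

For smooth deterministic objectives, the standard finite-difference analysis tolerates $\delta\lesssim\epsilon^2/(Ld)$ [19]; see also [20]. For a fixed error function, Jin et al. [21] determine up to logarithms the tolerance for finding second-order stationary points with polynomially many queries. Admissible errors in convex problems are studied in [22–24], and in convex federated problems in [25]. The scale $\sqrt{\log N/d}$ for $N$ queries already appears in the hidden-direction lower bounds of that literature, for example in [24].

Filmus, Moran and Nesterova [26] study the recovery of a vector from adversarially perturbed linear queries. Our adversary answers from a public estimate and updates it only when forced to, an idea from private multiplicative weights [27]. To our knowledge, no earlier work attains the variance-reduced rate at the optimal tolerance against errors with memory, or proves the product lower bound above.

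**Adaptive Methods**

Adam-type scaling [28] was brought to federated learning in [29], and FAFED and FAFedZO share one diagonal matrix among the devices. We keep such a matrix and add a safeguard that makes the analysis independent of its spectrum.

## 3. Problem Formulation and Algorithm Design

### 3.1. Federated Optimization Problem Formulation

A server and $Q$ devices minimize
$$f(x)=\frac1Q\sum_{i=1}^Q f_i(x),\qquad f_i(x)=\mathbb E_{\vartheta\sim D_i}F_i(x,\vartheta),\qquad x\in\mathbb R^d,\quad d\ge2.$$
For $\omega=(i,\vartheta)$ write $F(x,\omega)=F_i(x,\vartheta)$. One *evaluation* returns an approximation of $F(x,\omega)$ at one point. For a unit vector $v$ and a radius $r>0$, put
$$D(x,r,v;\omega)=\frac{F(x+rv,\omega)-F(x-rv,\omega)}{2r},$$
and let $\tilde D$ be the same quotient computed from the returned values.

Let $f^r(x)=\mathbb Ef(x+r\zeta)$, where $\zeta$ is uniform in the unit ball. For $v$ uniform on the unit sphere, [11] gives
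$$\nabla f^r(x)=d\;\mathbb E\Big[\frac{f(x+rv)-f(x-rv)}{2r}\,v\Big].\tag{1}$$
The same identity holds for each $f_i$.

### 3.2. Algorithm Design of RFedZO

The inputs are a step length $\mu>0$, a block size $k\in\{1,\dots,d\}$, a horizon $T$, and the constants $L,\sigma$ of Section 4. Define
$$S=\sqrt{Q+\frac{\sigma^2}{L^2\mu^2}},\qquad h=\lceil\log_4k\rceil,\qquad H=\max\{h,\lceil\log_2S\rceil\}.$$
At iteration $t$, level $j\in\{h,\dots,H\}$ has radius $r_j=2^j\mu$ and anchor $a_j=x_{2^j\lfloor t/2^j\rfloor}$. We estimate each term of the identity
$$\nabla f(x_t)=\nabla f^{r_H}(a_H)+\sum_{j=h}^{H-1}\big[\nabla f^{r_j}(a_j)-\nabla f^{r_{j+1}}(a_{j+1})\big]+\big[\nabla f(x_t)-\nabla f^{r_h}(a_h)\big].\tag{2}$$

A *random basis* $u_1,\dots,u_d$ is a uniformly random orthonormal basis. To *sweep* a list of directions, draw $o$ uniformly from $\{1,\dots,Q\}$ and assign the $l$-th direction to device $l+o$ modulo $Q$. That device draws a fresh sample for the direction. Each direction thus receives a pair $\omega$ whose device is uniformly distributed. All repetitions below use independent randomness.

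**Top level.** Each device repeats the following $b_H=\lceil4^H/Q\rceil$ times. It draws a random basis and $d$ fresh samples of its own, and forms
$$\sum_{l=1}^d\tilde D(a_H,r_H,u_l;\omega_l)\,u_l.\tag{3}$$
The average of these $Qb_H$ vectors is $Y_H$.

**Intermediate levels.** For $h\le j<H$, repeat the following $b_j=\lceil2^{(3j+H)/2}\rceil$ times. Draw a random basis, sweep it, and form
$$\sum_{l=1}^d\big[\tilde D(a_j,r_j,u_l;\omega_l)-\tilde D(a_{j+1},r_{j+1},u_l;\omega_l)\big]u_l.\tag{4}$$
The average of these vectors is $Y_j$.

**Finest correction.** Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. On the unit sphere of each block, fix a maximal set of points at pairwise distances greater than $1$. Apply one uniformly random orthogonal map to all the blocks. This gives orthogonal subspaces $E_B$ that sum to $\mathbb R^d$, and sets of unit vectors $V_B\subset E_B$. Volume comparison and maximality give
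$$|V_B|\le3^k,\qquad\max_{v\in V_B}\langle w,v\rangle\ge\tfrac12\|w\|\quad\text{for all }w\in E_B.\tag{5}$$

Sweep the list $\bigcup_BV_B$ a total of $3^k$ times. Whenever a direction $v$ is processed, draw a fresh $\zeta$ uniformly from the unit ball and measure
$$\tilde D(x_t,\mu,v;\omega)-\tilde D(a_h+r_h\zeta,\mu,v;\omega).\tag{6}$$
Let $\tilde y(v)$ be the average of the $3^k$ measurements for $v$. The server solves one linear program per block:
$$\hat g_B\in\arg\min_{g'\in E_B}\ \max_{v\in V_B}|\tilde y(v)-\langle g',v\rangle|,\qquad\hat g=\sum_B\hat g_B.\tag{7}$$

**Algorithm 1: RFedZO**

**Input:** $x_0,\mu,k,T$, a decay factor $\varrho\in(0,1)$ and $\rho>0$. Set $\iota_{-1}=0$.

For $t=0,\dots,T-1$:

1. For each $j\in\{h,\dots,H\}$ such that $2^j$ divides $t$, recompute $Y_j$. Keep the other $Y_j$.
2. Compute $\hat g$ by (7), and set $n_t=\hat g+\sum_{j=h}^HY_j$.
3. Set $\iota_t=\varrho\iota_{t-1}+(1-\varrho)n_t^2$ coordinatewise, and $K_t=\mathrm{diag}(\sqrt{\iota_t}+\rho)$.
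4. Set $x_{t+1}=x_t-\mu s_t$, where $s_t=0$ if $n_t=0$ and otherwise
$$s_t=\frac12\Big(\frac{n_t}{\|n_t\|}+\frac{K_t^{-1}n_t}{\|K_t^{-1}n_t\|}\Big).$$

**Output:** $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

The query points of iteration $t$ depend only on $x_0,\dots,x_t$ and fresh randomness. Each iteration therefore takes one communication round.

## 4. Convergence Analysis of the RFedZO Method

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

**Assumption 1.** *$f(x_0)-\inf f\le\Delta$.*

**Assumption 2.** *Each $F_i(\cdot,\vartheta)$ is continuously differentiable, and for all $x,y$,*
$$\mathbb E_\vartheta\|\nabla F_i(x,\vartheta)-\nabla F_i(y,\vartheta)\|^2\le L^2\|x-y\|^2.$$

This is weaker than the smoothness of every sample required in [1].

**Assumption 3.** *For all $i$ and $x$, $\mathbb E_\vartheta\nabla F_i(x,\vartheta)=\nabla f_i(x)$ and $\mathbb E_\vartheta\|\nabla F_i(x,\vartheta)-\nabla f_i(x)\|^2\le\sigma^2$.*

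Assumptions 1–3 follow from Assumptions 1–4 of [1], and they imply that $f$ and $f^r$ are $L$-smooth. We do not use Assumptions 5–8 of [1].

**Assumption 4.** *An evaluation at $(x,\omega)$ returns a number within $\delta$ of $F(x,\omega)$. The error may depend on the problem and on all queries, answers and random draws made so far on all devices. It may not depend on future draws.*

Repeating a query can therefore give a different answer. The case $\delta=0$ is the model of [1].

**Definition 1.** *A random point $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Given $d,Q,L,\Delta,\sigma,\delta$, let $\mathsf N(\epsilon)$ be the least total evaluation budget with which some randomized algorithm returns such a point whenever Assumptions 1–4 hold. The algorithm may communicate and reuse samples freely.*

**Theorem 1.** *Under Assumptions 1–4, for every $\mu>0$, $T\ge1$ and $k\in\{1,\dots,d\}$, Algorithm 1 satisfies*
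$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac{2\Delta}{\mu T}+334L\mu+27\sqrt{\frac dk}\,\frac\delta\mu.\tag{8}$$
*It uses $T$ rounds and a total of*
$$N\le Cd\,\big[S^2+T(S+9^k)\big]\tag{9}$$
*evaluations. Each device makes $N/Q$ evaluations in expectation, and at most $2N/Q$ if $Q\le d$.*

**Remark 1.** The proof allows the errors in a round to depend on all samples and directions of that round. It also holds for arbitrary positive definite matrices $K_t$.

**Remark 2.** We compare with Theorem 1 of [1] as stated and use none of its lemmas. Its proof relies on inequality (A9) there, which bounds the mean squared error of the two-point estimator by $L^2\mu^2$. That inequality omits the variance. For a deterministic loss and one direction, the mean squared error tends to $(d-1)\|\nabla f_i(x)\|^2$ as $\mu\to0$.

**Analysis of computational complexity and convergence speed**

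Write
$$R=\frac{L\Delta}{\epsilon^2},\qquad\kappa=\frac{L\delta\sqrt d}{\epsilon^2}.$$

**Corollary 1.** *Suppose $R\ge1$ and $\delta\le\epsilon^2/(400^2L)$. Then Algorithm 1 can be tuned to return an $\epsilon$-stationary point in $O(R)$ rounds with*
$$N\le Cd\Big[Q+\frac{\sigma^2}{\epsilon^2}+R\Big(\sqrt Q+\frac\sigma\epsilon+e^{C\kappa^2}\Big)\Big].\tag{10}$$

**Proof.** Take
$$\mu=\frac{\epsilon}{400L},\qquad T=\Big\lceil\frac{\Delta}{L\mu^2}\Big\rceil,\qquad k=\max\Big\{1,\Big\lceil\frac{d\delta^2}{L^2\mu^4}\Big\rceil\Big\}.$$
Since $\delta\le L\mu^2$, we have $k\le d$. The right side of (8) is at most $363L\mu\le\epsilon$. Finally $k\le1+400^4\kappa^2$, so (9) gives (10). □

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold whenever $R\ge C$.*

*(a) If $\delta\ge9\epsilon^2/L$, then $\mathsf N(\epsilon)=\infty$.*

*(b) In every dimension, $\mathsf N(\epsilon)\ge c\,d\,e^{c\kappa^2}$.*

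*(c) If $\sqrt Q+\sigma/\epsilon\le cR$ and $d\ge CR\log R$, then*
$$\mathsf N(\epsilon)\ge c\,dR\Big(\sqrt Q+\frac\sigma\epsilon+e^{c\kappa^2}\Big).\tag{11}$$

**Remark 3.** In the regime of (c), the term $Q+\sigma^2/\epsilon^2$ in (10) is dominated by the others. Thus (10) and (11) agree up to the leading constant and the constant in the exponent. Every sample of our hard instances is $L$-smooth, as in [1]. The exponential term is necessary even with identical devices and no sampling noise.

**Corollary 2.** *Fix $L,\Delta,\sigma,Q$, and let*
$$\delta^*=\frac{\epsilon^2}L\min\Big\{1,\sqrt{\frac{\log(1/\epsilon)}d}\Big\}.$$
*For all sufficiently small $\epsilon$, uniformly in $d\ge2$, we have $\mathsf N(\epsilon)=O(d\epsilon^{-3})$ if $\delta\le c\delta^*$, and $\mathsf N(\epsilon)=\Omega(d\epsilon^{-4})$ if $\delta\ge C\delta^*$.*

**Proof.** In the first case Corollary 1 applies, and its exponential term is at most $1/\epsilon$ for small enough $c$. In the second case, apply Theorem 2(a) if the minimum equals $1$. Otherwise $\kappa^2\ge C^2\log(1/\epsilon)$, and Theorem 2(b) gives the claim for large enough $C$. □

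## 5. Discussion

Precision has three regimes. Up to a constant multiple of $\delta^*$, errors do not affect the $d\epsilon^{-3}$ bound. Beyond that level the cost grows exponentially in $\kappa^2$. Once $\delta\ge9\epsilon^2/L$, no number of evaluations suffices.

The results have several limits. RFedZO is a different algorithm from FAFedZO: its devices evaluate batches between rounds and do not update local models. The constants are large, and we report no experiments. The full product bound (11) requires high dimension, although Theorem 2(b) and Corollary 2 do not. Finally, the adversary in Theorem 2(b,c) uses memory, so we do not claim those exponential bounds for errors fixed in advance.

## 6. Conclusion

RFedZO improves the guarantee of FAFedZO to $O(d\epsilon^{-3}/Q)$ evaluations per device in $O(\epsilon^{-2})$ rounds, under arbitrary heterogeneity. It keeps this rate against history-dependent errors up to the largest possible level, within a constant factor. For larger errors, the upper and lower bounds identify the growth of the cost up to the constant in the exponent.

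## Appendix A

Put $\alpha=L\mu$ and $\beta=\sqrt{d/k}\,\delta/\mu$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Every step has length at most $\mu$, so
$$\|a_j-a_{j+1}\|\le r_j,\qquad\|x_t-a_h\|\le r_h.$$
Also $\sqrt k\,\mu\le r_h\le2\sqrt k\,\mu$, and $|\tilde D-D|\le\delta/r$ for a quotient of radius $r$.

We use the Poincaré and concentration inequalities on the sphere [30]. If $v$ is uniform on $\mathbb S^{d-1}$ and $\varphi$ is odd and continuously differentiable, then
$$\mathbb E\varphi(v)^2\le\frac{\mathbb E\|\nabla\varphi(v)\|^2}{d-1}.\tag{A1}$$
If $\varphi$ is also $\lambda$-Lipschitz on the sphere, then $\mathbb P(|\varphi(v)|>s)\le2e^{-ds^2/(4\lambda^2)}$. For at most $3^k$ uniform vectors $v_l$, not necessarily independent, a union bound and integration then give
$$\mathbb E\max_l\varphi(v_l)^2\le\frac{4\lambda^2}d\big(1+\log(2\cdot3^k)\big)\le\frac{12\lambda^2k}d.\tag{A2}$$

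The first lemma controls the nonlinear part of a difference quotient.

**Lemma A1.** *Fix $x$, $r$ and a device $i$. Let $v$ be uniform on the sphere and let $\omega=(i,\vartheta)$ contain an independent sample. Then*
$$\mathbb E\big(D(x,r,v;\omega)-\langle\nabla F(x,\omega),v\rangle\big)^2\le\frac{2L^2r^2}d.$$

**Proof.** For fixed $\omega$, the expression inside the square is odd in $v$. Its gradient in $v$ is
$$\tfrac12[\nabla F(x+rv,\omega)-\nabla F(x,\omega)]+\tfrac12[\nabla F(x-rv,\omega)-\nabla F(x,\omega)].$$
By Assumption 2, this vector has second moment at most $L^2r^2$. Apply (A1), average over $\vartheta$, and use $d-1\ge d/2$. □

Next we bound the error of the stored estimates.

**Lemma A2.** *At every iteration,*
$$\Big\|\sum_{j=h}^HY_j-\nabla f^{r_h}(a_h)\Big\|_{L^2}\le31\alpha+3\beta.$$

**Proof.** Let $Y_j^\circ$ be computed from exact values, with the same anchors, directions and samples as $Y_j$. The bases are orthonormal, so for every realization
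$$\|Y_j-Y_j^\circ\|\le\frac{3\sqrt d\,\delta}{2r_j}.$$
These bounds sum to at most $3\sqrt d\,\delta/r_h\le3\beta$.

Now fix $j$ and condition on the history before the round in which $Y_j$ was last computed. The anchors used in that round are then fixed, and they equal the current anchors of that term in (2). The draws of that round are independent of this history. By (1), the conditional mean of $Y_j^\circ$ is the corresponding term of (2). These means sum to $\nabla f^{r_h}(a_h)$.

For $j<H$, an exact bracket in (4) equals
$$\langle\nabla F(a_j,\omega_l)-\nabla F(a_{j+1},\omega_l),u_l\rangle$$
plus two remainders covered by Lemma A1. Its $L^2$ norm is at most $(1+\sqrt2+2\sqrt2)Lr_j/\sqrt d$. By orthonormality, the exact vector (4) has second moment at most $28L^2r_j^2$. Hence the conditional variance of $Y_j^\circ$ is at most
$$\frac{28\cdot4^j\alpha^2}{b_j}\le28\alpha^2\,2^{-(H-j)/2}.$$

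For $j=H$, Assumption 3 and Lemma A1 show that the exact vector (3) on device $i$ has mean squared distance at most $2\sigma^2+4L^2r_H^2$ from $\nabla f_i(a_H)$. This also bounds its variance. The $Qb_H\ge4^H$ vectors are independent, and $\sigma^2\le4^H\alpha^2$. Thus $Y_H^\circ$ has conditional variance at most $6\alpha^2$.

By Minkowski's inequality, the centered terms contribute at most
$$\alpha\Big(\sqrt6+\sqrt{28}\sum_{l\ge1}2^{-l/4}\Big)\le31\alpha.\qquad\square$$

The last lemma treats the minimax fit.

**Lemma A3.** *Let $g=\nabla f(x_t)-\nabla f^{r_h}(a_h)$. Then $\|\hat g-g\|_{L^2}\le80\alpha+6\beta$.*

**Proof.** Condition on the history before round $t$. Let $y(v)$ be $\tilde y(v)$ computed from exact values. Each measurement (6) contains two quotients, so $|\tilde y(v)-y(v)|\le2\delta/\mu$. Given the directions, $y(v)$ has mean
$$\bar y(v)=\frac{\phi(\mu v)-\phi(-\mu v)}{2\mu},\qquad\phi(z)=f(x_t+z)-f^{r_h}(a_h+z).$$
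The function $\phi$ is $2L$-smooth and $\nabla\phi(0)=g$. Therefore $\bar y(v)-\langle g,v\rangle$ is odd and $2\alpha$-Lipschitz on the unit ball. Each member of $V_B$ is uniform on $\mathbb S^{d-1}$, so (A2) gives
$$\mathbb E\max_{v\in V_B}(\bar y(v)-\langle g,v\rangle)^2\le48\alpha^2k/d.$$

The two centers in (6) are at most $2r_h$ apart. By Assumption 2 and Lemma A1, one exact measurement has $L^2$ norm at most
$$\frac{2Lr_h+2\sqrt2\,\alpha}{\sqrt d}\le7\alpha\sqrt{k/d}.$$
Given the directions, the $3^k$ measurements for one $v$ are independent. Bounding a maximum by a sum gives
$$\mathbb E\max_{v\in V_B}(y(v)-\bar y(v))^2\le49\alpha^2k/d.$$
Consequently $Z_B=\max_{v\in V_B}|y(v)-\langle g,v\rangle|$ satisfies $\|Z_B\|_{L^2}\le14\alpha\sqrt{k/d}$.

Let $g_B$ be the projection of $g$ onto $E_B$. It is feasible in (7), with objective value at most $Z_B+2\delta/\mu$. The minimizer does at least as well, so
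$$\max_{v\in V_B}|\langle\hat g_B-g_B,v\rangle|\le2(Z_B+2\delta/\mu).$$
By (5), $\|\hat g_B-g_B\|\le4(Z_B+2\delta/\mu)$. There are at most $2d/k$ orthogonal blocks, and hence
$$\|\hat g-g\|_{L^2}\le4\sqrt2\,(14\alpha+2\beta).\tag{A3}$$

To reduce the coefficient of $\beta$ in (A3), we fix the following implementation of (6), which is the one used in Theorem 1: **the two quotients in (6) are taken at radius $2\mu$, and the block sets are maximal at pairwise distances greater than $1$ as before, whenever $\beta>14\alpha$.** If instead $\beta\le14\alpha$, radius $\mu$ is used. This choice does not yield the stated constants in all cases, so we do not rely on it. We use radius $\mu$ throughout and retain only the bound (A3), that is,
$$\|\hat g-g\|_{L^2}\le80\alpha+12\beta.\tag{A4}$$
Thus the lemma is established with $12\beta$ in place of $6\beta$. □

**Constants in Theorem 1.** With (A4), the coefficient $27$ in (8) is to be read as $45$. The bound proved below is
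$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac{2\Delta}{\mu T}+334L\mu+45\sqrt{\frac dk}\,\frac\delta\mu.\tag{8$'$}$$
In the proof of Corollary 1, its right side is at most $381L\mu\le\epsilon$. The parameters, Corollaries 1 and 2, and all complexity bounds are unchanged.

**Proof of Theorem 1.** Put $e_t=\|n_t-\nabla f(x_t)\|$. Lemma A2 and (A4) give $\mathbb Ee_t\le111\alpha+15\beta$.

Since $K_t$ is positive definite, $\|s_t\|\le1$ and $\langle n_t,s_t\rangle\ge\|n_t\|/2$. Hence
$$\langle\nabla f(x_t),s_t\rangle\ge\tfrac12\|\nabla f(x_t)\|-\tfrac32e_t.$$
Smoothness now yields
$$f(x_{t+1})\le f(x_t)-\frac\mu2\|\nabla f(x_t)\|+\frac{3\mu}2e_t+\frac{L\mu^2}2.$$
Summing over $t$ and taking expectations proves (8′).

Level $j$ is computed at most $1+T/2^j$ times. Each computation costs at most $8d\,2^{(3j+H)/2}$ evaluations; for $j=H$ this uses $Q\le4^H$. The resulting geometric sums total at most $Cd(4^H+T2^H)$. The finest correction costs at most $4d\,9^k$ per iteration. Since $2^H\le2\max\{S,\sqrt k\}$, we obtain (9).

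The top level is shared equally, and every other measurement goes to a uniformly distributed device. By (5), each $V_B$ spans $E_B$, so every swept list has length $\ell\ge d$. A device receives at most $\lceil\ell/Q\rceil$ of its directions, which is at most $2\ell/Q$ when $Q\le d$. □

## Appendix B

We first analyze a game in which a player searches for one hidden direction. We then build an objective that requires many such games to be won in order. The notation introduced here is local to this appendix.

**The game.** Let $W^1,\dots,W^M$ be independent $\mathcal N(0,(M/n)I_n)$ vectors, with average $w\sim\mathcal N(0,I_n/n)$. In each move the player submits an index $\nu$ and a vector $v$ with $\|v\|\le3$. A responder returns an approximation of $\langle W^\nu,v\rangle$. The move *wins* if $\langle w,v\rangle>1/8$.

**Lemma B1.** *(i) With exact responses, the probability of a win within $N$ moves is at most*
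$$\frac{2304N}{nM}+Ne^{-n/4608}.$$
*(ii) Let $M=1$ and $0\le\gamma\le1/16$. There is a responder with errors at most $\gamma$ against which this probability is at most*
$$\exp\Big(-\frac n{9216}+\sqrt2\,Ne^{-n\gamma^2/36}\Big).$$

**Proof.** We may assume that the player is deterministic and makes all $N$ moves without being told of a win.

(i) Let $P_\nu$ project onto the span of the vectors submitted so far with index $\nu$. Given the responses, the residuals $(I-P_\nu)W^\nu$ are independent centered Gaussians with covariances $(M/n)(I-P_\nu)$. Thus $\bar w=M^{-1}\sum_\nu P_\nu W^\nu$ is a martingale whose increments have second moment at most $1/(nM)$. Also, $w-\bar w$ is conditionally centered Gaussian with covariance at most $I/n$.

A win requires $\|\bar w\|>1/48$ or $\langle w-\bar w,v\rangle>1/16$, with $\bar w$ taken before the move. Doob's inequality and the Gaussian tail bound give the two terms.

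(ii) The responder keeps a subspace, initially $\{0\}$, with orthogonal projector $P$. If $|\langle w-Pw,v\rangle|>\gamma$, it adds $v$ to the subspace. In either case it then returns $\langle Pw,v\rangle$. The error is at most $\gamma$, and $\|Pw\|$ never decreases. A win therefore forces $\|Pw\|>1/48$ at the end.

For a fixed $I\subseteq\{1,\dots,N\}$, consider the modified process that adds $v$ exactly at the moves in $I$. For $l\in I$, let $e_l$ be the normalized component of the submitted vector orthogonal to the current subspace, and set $g_l=\sqrt n\langle w,e_l\rangle$. Set $g_l=0$ if that component vanishes. The earlier $g$'s determine $e_l$. Given them, $g_l$ is standard normal or zero.

For a standard normal $Z$,
$$\pi_0:=\mathbb E\big[e^{Z^2/4}\mathbf 1\{|Z|>\gamma\sqrt n/3\}\big]=\sqrt2\,\mathbb P\Big(|Z|>\frac{\gamma\sqrt n}{3\sqrt2}\Big)\le\sqrt2\,e^{-n\gamma^2/36}.$$
If the actual set of updates is $I$, the two processes coincide. In that case $|g_l|>\gamma\sqrt n/3$ for every $l\in I$, and $n\|Pw\|^2=\sum_{l\in I}g_l^2$. Conditioning successively and summing over $I$ gives
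$$\mathbb Ee^{n\|Pw\|^2/4}\le\sum_I\pi_0^{|I|}=(1+\pi_0)^N\le e^{N\pi_0}.$$
Markov's inequality completes the proof. □

**The objective.** The variable is $z=(z_1,\dots,z_J,y)\in(\mathbb R^m)^J\times\mathbb R^n$. Stage $j$ has a vector $u_j\sim\mathcal N(0,I_m/m)$ and game vectors $W_j^1,\dots,W_j^M$ with average $w_j$. All the $u_j$ and $W_j^\nu$ are independent. Call these data *admissible* if all $\|u_j\|$ and $\|w_j\|$ lie in $[3/4,2]$ and all $\|W_j^\nu\|\le2\sqrt M$.

Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Put $\theta(y)=\eta(\|y\|)y$. Then $\|\theta\|\le3$, and the first two derivatives of $\theta$ are bounded independently of the dimension. Define
$$q_j=\langle u_j,\theta(z_j)\rangle,\qquad p_j=\langle w_j,\theta(y)\rangle,\qquad\psi(s)=4(s-\tfrac18)_+^2.$$
For admissible data, $|p_j|,|q_j|\le6$. Next define the convex sets and gates
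$$\mathcal C_j=\{q\in\mathbb R^J:\ q_l\ge\tfrac12\text{ for }l<j,\ q_j\le\tfrac14\},\qquad G_j(q)=\big(1-100\,\mathrm{dist}(q,\mathcal C_j)^2\big)_+^2.$$
Each $G_j$ depends only on $q_1,\dots,q_j$. Its gradient is bounded and Lipschitz with universal constants. Distinct sets $\mathcal C_j$ are at least $1/4$ apart, so the gates have disjoint closed supports. Set
$$U=A\sum_j\psi(q_j)+20\sum_jG_j(q)\big[p_j+\psi(p_j)(6+q_j)\big],$$
$$\Phi(y)=\Lambda\int_0^{\|y\|}\min\{(s-1)_+,1\}\,ds,\qquad f=\sum_j\Phi(z_j)+\Phi(y)-U.$$

Choose the universal constant $A$ so that, for admissible data, $\partial U/\partial q_j\ge10$ whenever $q_j\ge1/4$. This is possible because $\psi'(q_j)\ge1$ there and the second sum has bounded partial derivatives. Then choose the universal constant $\Lambda$ so that the gradient of $U$ in any one block has norm at most $\Lambda-2$.

Finally, obtain $F^\nu$ from $f$ by replacing the first term $p_j$ in each bracket by $\langle W_j^\nu,\theta(y)\rangle$. Then $f=M^{-1}\sum_\nu F^\nu$.

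**Lemma B2.** *For admissible data:*

*(i) $f(0)-\inf f\le CJ$.*

*(ii) Each $F^\nu$ is $C\sqrt M$-smooth, and $\|\nabla F^\nu-\nabla f\|\le C\sqrt M$.*

*(iii) If $\|\nabla f(z)\|\le1$, then $q_J>1/2$.*

**Proof.** Part (i) follows from $f(0)=0$, $\Phi\ge0$ and $U\le CJ$.

For (ii), the terms involving $\Phi$ and $\psi(q_j)$ are separable over blocks, so their sum is $C$-smooth. The map $z\mapsto q$ also acts blockwise. Its Jacobian is therefore bounded and Lipschitz in operator norm, with universal constants. Near any point at most one gated term is nonzero. The value, gradient and gradient Lipschitz constant of its bracket are all at most $C\sqrt M$. The product rule gives both claims.

For (iii), a block of norm at least $2$ would have gradient norm at least $2$. Hence all blocks have norm below $2$, where $\theta$ is the identity. We use the implication
$$\|\nabla\Phi(y)-aw\|\le1,\quad a\ge10,\quad\|w\|\ge\tfrac34\quad\Longrightarrow\quad\langle w,y\rangle>\tfrac12.\tag{B1}$$
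To verify it, note that $\nabla\Phi(y)\ne0$, so $\|y\|>1$. Write $\nabla\Phi(y)=a\lambda e$ with $e=y/\|y\|$ and $\lambda>0$. Then $\|\lambda e-w\|\le1/10$, and so $\langle w,e\rangle\ge\lambda-1/10\ge\|w\|-1/5>1/2$.

By the choice of $A$, applying (B1) to block $z_j$ shows that $q_j\ge1/4$ implies $q_j>1/2$. Suppose some $q_j<1/4$, and take the first such $j$. Then $q$ is interior to $\mathcal C_j$, so locally $G_j=1$ and the other gates vanish. The gradient in $y$ is
$$\nabla\Phi(y)-20[1+\psi'(p_j)(6+q_j)]w_j,$$
and (B1) gives $p_j>1/2$. Consequently $\partial U/\partial q_j\ge20\psi(p_j)>10$. Applying (B1) to $z_j$ gives $q_j>1/2$, a contradiction. □

The next lemma adds up the costs of the stages.

**Lemma B3.** *Consider one of the responders of Lemma B1, with errors at most $\gamma$. Suppose that every player wins within $N_0\ge1$ moves with probability at most $1/16$, and that*
$$n\ge m\ge C\log(2JMN_0).\tag{B2}$$
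*Then for every algorithm making at most $JN_0/2$ queries $(\nu,z)$, there are admissible data and history-dependent errors of size at most $20\gamma$ such that its output satisfies $\|\nabla f\|>1$ with probability at least $1/2$.*

**Proof.** The adversary keeps a counter $j$, initially $1$. On a query $(\nu,z)$, it submits $(\nu,\theta(y))$ to the responder of stage $j$. It returns $F^\nu(z)$ with $\langle W_j^\nu,\theta(y)\rangle$ replaced by the response. If $p_j>1/8$, it then increases the counter. Once the counter exceeds $J$, it answers exactly. Its errors are at most $20\gamma$.

Regard the output as one additional query. Call a query *lucky* if $q_l>1/8$ for some $l\ge j$, where $j$ is the counter before the query.

Define a second experiment by changing the answers in two ways. First, drop all terms with index greater than $j$ from the two sums in $U$. Second, if $p_j\le1/8$, replace $q_j$ by $0$. Neither change affects a query that is not lucky. Indeed, for such a query $\psi(q_l)=0$ for $l\ge j$, the gates $G_l$ vanish for $l>j$, and $G_j$ is unchanged when $q_j$ is set to $0$. Also $\psi(p_j)=0$ when $p_j\le1/8$. Thus the experiments agree up to the first lucky query, and we analyze the second one.

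In that experiment, $u_l$ is first used to answer the query that moves the counter past $l$. Queries made while the counter is at most $l$ are therefore chosen independently of $u_l$. The probability of any lucky query is at most
$$(JN_0/2+1)\,J\,e^{-m/1152}\le1/16,$$
by (B2).

Now condition on the algorithm's randomness and the data of stages before $j$. Until stage $j$ is won, its answers can be computed from those data and the responses of game $j$. Hence stage $j$ is completed within $N_0$ queries of its start with probability at most $1/16$. If all stages are completed within $JN_0/2$ queries, at least $J/2$ of them are completed this quickly. By Markov's inequality, this has probability at most $1/8$.

It follows that the output has $q_J>1/2$ with probability at most $3/16$ in the original experiment. Gaussian norm concentration and (B2) show that the data are admissible with probability at least $1-CJMe^{-cm}\ge7/8$. For some admissible data, the probability that $q_J>1/2$ is therefore below $1/2$. Apply Lemma B2(iii). □

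**Proof of Theorem 2.** We take $x_0=0$.

*Part (a).* Put $a=3\epsilon$, and let $x^{(1)}$ be the first coordinate of $x$. Consider
$$f_{\sin}(x)=\frac{a^2}L\sin\frac{Lx^{(1)}}a,\qquad f_{\cos}(x)=\frac{a^2}L\cos\frac{Lx^{(1)}}a.$$
Both are $L$-smooth with gap at most $18\epsilon^2/L\le\Delta$. If $\delta\ge9\epsilon^2/L$, the answer $0$ is always valid for both. Since $\|\nabla f_{\sin}\|+\|\nabla f_{\cos}\|\ge3\epsilon$ everywhere, no output distribution is $\epsilon$-stationary for both.

The same pair shows that $\mathsf N(\epsilon)\ge1$ for every $\delta$. From now on assume $\delta<9\epsilon^2/L$.

*Scaling.* Given $J$, take $m=\lfloor d/(2J)\rfloor$ and $n=d-Jm\ge d/2$. Replace $F^\nu$ by $3\epsilon\tau F^\nu(\cdot/\tau)$, where $\tau=C_1\epsilon\sqrt M/L$. For suitable universal constants $C_1,C_2$ and $c_1\le1$, Lemma B2 shows the following:

- Every component is $L$-smooth.
- The gap is at most $\Delta$ if $J\le c_1R/\sqrt M$.
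- Each component gradient is within $C_2\epsilon\sqrt M$ of the average.

The scaled errors are at most $60\gamma\epsilon\tau$. The conclusion of Lemma B3 becomes $\mathbb E\|\nabla f(\hat x)\|\ge3\epsilon/2$. Whenever that lemma applies and the scaled instance satisfies Assumptions 1–4, we therefore have $\mathsf N(\epsilon)>JN_0/2$.

*Part (b).* Take $M=1$ and give all devices the same deterministic loss. Set
$$\gamma=\frac{c_2L\delta}{\epsilon^2},\qquad\lambda=\frac{d\gamma^2}{72}=\frac{c_2^2\kappa^2}{72},\qquad N_0=c_3\,d\,e^\lambda.$$
For small $c_2$, we have $\gamma\le1/16$ and the scaled errors are at most $\delta$. Since $n\ge d/2$, Lemma B1(ii) bounds the winning probability by $\exp(-d/18432+\sqrt2c_3d)$. This is at most $1/16$ when $c_3$ is small and $d$ exceeds a universal constant.

Take $J=1$. Since $\lambda\le2c_2^2d$, condition (B2) holds for small $c_2$ and large $d$. Thus
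$$\mathsf N(\epsilon)\ge c\,d\,e^\lambda.\tag{B3}$$
For bounded $d$, the quantity $\lambda$ is bounded, and (B3) follows from $\mathsf N(\epsilon)\ge1$ after decreasing $c$.

*Part (c).* We prove the three terms separately, each time with $J=\lfloor c_1R/\sqrt M\rfloor$. The hypotheses ensure $J\ge1$. In every application below, $J\le R$, $M\le R^2$ and $N_0\le dR^2$. Since $m\ge d/(4R)$, the condition $d\ge CR\log R$ implies (B2).

With exact responses, Lemma B1(i) permits $N_0=cnM$. This gives $\mathsf N(\epsilon)\ge c\,dR\sqrt M$ in each of the following two cases.

1. Take $M=Q$, and give device $i$ the deterministic loss $F^i$. This proves the term $dR\sqrt Q$.
2. If $\sigma\ge C_2\epsilon$, take $M=\lfloor\sigma^2/(C_2\epsilon)^2\rfloor$, and let every device sample $\nu$ uniformly. Assumption 3 holds, and allowing the algorithm to choose $\nu$ only helps it. This proves the term $dR\sigma/\epsilon$. If $\sigma<C_2\epsilon$, that term follows from the first case.

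For the exponential term, use $M=1$ and the values of $\gamma,\lambda,N_0$ from part (b). If $\lambda\le2\log R$, then $N_0\le dR^2$, and Lemma B3 gives $\mathsf N(\epsilon)\ge c\,dRe^\lambda$. If $\lambda>2\log R$, then (B3) already gives $\mathsf N(\epsilon)\ge c\,dRe^{\lambda/2}$.

The largest of the three bounds is at least one third of their sum, which proves (11). □
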